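\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\q}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{standassum}[theorem]{Standing Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{Which Control-dependent Ambiguity Aversions Admit an Equilibrium? A Classification for Robust Mean-Variance Games}
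\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the control-dependent ambiguity penalties under which a robust time-inconsistent mean-variance game is always solvable. The market is complete, with constant coefficients and a nonnegative interest rate. The distortion of each Brownian motion is penalized through a nonzero positive semidefinite quadratic form of the portfolio. We prove that an equilibrium exists for every vector of Sharpe ratios if and only if the Brownian motions split into blocks and each form is a multiple of the portfolio variance in its own block. Under constant risk aversion, this holds for open-loop equilibria on any horizon. Under state-dependent risk aversion, it holds for open-loop equilibria on short horizons and for linear closed-loop equilibria on any horizon. Every other penalty leaves a nonempty open set of markets with no admissible open-loop equilibrium, however short the horizon. For block penalties with equal weights in each block and constant risk aversion, a hard-thresholded Markowitz portfolio is an equilibrium, and its worst-case Sharpe ratios have the positive-part James--Stein form.
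\\[2ex]
\noindent\textbf{Keywords:} Robust stochastic controls, time inconsistency, control-dependent ambiguity aversion, nonexistence of equilibrium, sparse portfolios
\\[2ex]
\noindent\textbf{Mathematics Subject Classification:} 91A15, 91G10, 93E20, 49K35
\end{abstract}

\section{Introduction}

An investor who distrusts her model may let a fictitious adversary distort it at a cost \cite{ahs03}. The modeler must then decide how to scale this cost. Maenhout \cite{m04} scaled it by the value function and found that, for power utility, ambiguity aversion acts as additional risk aversion.

With a mean-variance (MV) objective, the problem is also time-inconsistent, and one looks for an equilibrium among successive selves \cite{bc10,bmz14,hjz12}. Robust equilibria were studied in \cite{p18,hpw21,hpw22} under a preference ordering, meaning that the adversary responds to the portfolio. Han, Pun and Wong \cite{hpw} removed the ordering and let the cost of distorting the $j$th Brownian motion be scaled by an arbitrary positive semidefinite quadratic form $\Phi_j(u)$ of the control. This is \emph{control-dependent ambiguity aversion} (CDAA). They gave sufficient conditions for an open-loop equilibrium. They constructed one when $\Phi_j(u)$ is a multiple of $u_j^2$ and the volatility matrix is a multiple of the identity, under assumptions that they verified for short horizons and large enough Sharpe ratios. The restriction on the volatility is introduced there as an expository convenience.

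Every quadratic form has the dimension $(\text{dollar})^2$, so the dimensional analysis that supports CDAA cannot choose among them. In this paper, we ask whether the game itself chooses: \emph{for which forms $\Phi_1,\dots,\Phi_d$ does an equilibrium exist whatever the Sharpe ratios are?} We answer this question for complete markets with constant coefficients, a nonnegative interest rate and nonzero forms. The indices must split into blocks $I$ such that
\begin{equation}\label{eq:block}
\Phi_j(u)=\xi_j\sum_{i\in I}u_i^2,\qquad j\in I,\quad \xi_j>0,
\end{equation}
where $u_i$ is the exposure to the $i$th Brownian motion. Condition \eqref{eq:block} gives an open-loop equilibrium on every horizon when risk aversion is constant. When risk aversion is state-dependent, it gives an open-loop equilibrium on short horizons and a linear closed-loop equilibrium on every horizon. If \eqref{eq:block} fails, a nonempty open set of markets has no open-loop equilibrium on any horizon, among all admissible adapted controls. In particular, the asset-by-asset penalty of \cite{hpw} is solvable for all Sharpe ratios only if the volatility matrix is diagonal.

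There are two mathematical difficulties. First, the failure of an ansatz does not prove nonexistence, since random controls create hedging terms that might sustain an equilibrium. Hu, Jin and Zhou \cite{hjz17} proved uniqueness in the non-robust problem by estimating a linear backward equation on successive short intervals. We borrow this scheme, but our equations form a quadratic system with possibly unbounded solutions, and the pointwise game may have no solution or several. We close the estimates by measuring one hedging term in $L^4$ and the other in $L^2$. Second, the pointwise game is biquadratic and is not convex in the portfolio. We analyze it at the boundary of the no-trade region, where solvability forces the normal vector to be an eigenvector of a certain matrix. Continuing this relation analytically across the coordinate hyperplanes produces the blocks.

Economically, CDAA acts as an entry fee that does not depend on the size of the position. It is well known that ambiguity can cause non-participation \cite{dw92,guw07,bp17,pwz}, and that bounded perturbations lead to norm penalties \cite{xcm10}. Under such a penalty, a position grows continuously from zero. Here the fee is of $\ell_0$ type, and positions jump. Penalties of this type are usually added to a robust portfolio problem as a separate ingredient, as in \cite{aysp26}. We also find a reversal of the effect in \cite{m04}. In the closed-loop game with zero interest and equal weights in each block, the ambiguity-averse investor puts \emph{more} of her wealth into each block she holds than an ambiguity-neutral investor does.

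Section \ref{sec:form} sets up the game, and Section \ref{sec:main} states the classification. Section \ref{sec:ex} treats block penalties and correlated assets. Section \ref{sec:disc} discusses the effect of ambiguity aversion, and Section \ref{sec:con} lists what remains open. Appendix \ref{sec:app} contains the proofs.

\section{Problem Formulation}\label{sec:form}

Fix $T>0$. Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\cF,\p)$, with augmented filtration $(\cF_t)$. We denote by
\begin{itemize}
\item $e_1,\dots,e_d$ the standard basis of $\R^d$, and $x_I=(x_i)_{i\in I}$ a subvector of $x$;
\item $\cH$ the set of bounded, progressively measurable, $\R^d$-valued processes;
\item $\q^h$, for $h\in\cH$, the measure with density $\exp(\int_0^Th_s'dW_s-\frac12\int_0^T|h_s|^2ds)$;
\item $W^h=W-\int_0^\cdot h_sds$ the corresponding Brownian motion;
\item $\E^h_t$ and $\Var^h_t$ the conditional mean and variance under $\q^h$ given $\cF_t$.
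\end{itemize}

\subsection{The Market and the Controls}

Let $r$ be the interest rate and $B\in\R^d$ the vector of Sharpe ratios. As in \cite[Section 5]{hpw}, the control $u$ is the exposure of wealth to $W$:
\begin{equation}\label{eq:X}
dX_s=(rX_s+B'u_s)ds+u_s'dW_s,\qquad X_0=x_0 .
\end{equation}
Given symmetric $d\times d$ matrices $\Xi_1,\dots,\Xi_d$, put
\[
\Phi_j(u)=u'\Xi_ju,\qquad \Phi(u)=\mathrm{diag}(\Phi_1(u),\dots,\Phi_d(u)),\qquad \Pi(h)=\sum_{j=1}^dh_j^2\,\Xi_j ,
\]
so that $h'\Phi(u)h=u'\Pi(h)u$. With $\lambda_t=\mu_1X_t+\mu_2$, the investor minimizes, and the adversary maximizes,
\begin{equation}\label{eq:J}
J(t;u,h)=\frac12\Var^h_t(X_T)-\lambda_t\E^h_t[X_T]-\frac12\E^h_t\Big[\int_t^Th_s'\Phi(u_s)h_s\,ds\Big].
\end{equation}
This is the MV case of \cite{hpw} with a purely control-dependent penalty, and $\Xi_j$ is the matrix $\Xi_{2,j}$ there. Risk aversion is \emph{constant} if $\mu_1=0$ and \emph{state-dependent} if $\mu_2=0$. We write $\gamma_t=e^{r(T-t)}$.

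\begin{standassum}
All parameters are constant, with $r\ge0$, $x_0>0$, $\mu_1,\mu_2\geq0$ and $\mu_1+\mu_2>0$. For every $j$, $\Xi_j\succeq0$ and $\Xi_j\neq0$.
\end{standassum}

A pair $(u,h)$ is \emph{admissible} if $h\in\cH$ and $u$ is progressively measurable, with $\int_0^T|u_s|^4ds$ integrable under $\q^{\tilde h}$ for each $\tilde h\in\cH$. The following notion is that of \cite[Definition 2.4]{hpw}.

\begin{definition}\label{def:open}
An admissible pair $(u,h)$ is an open-loop equilibrium if, for every $t\in[0,T)$,
\begin{align*}
\liminf_{\eps\downarrow0}\eps^{-1}\big[J(t;u+v\id_{[t,t+\eps)},h)-J(t;u,h)\big]&\ge0\quad\text{a.s.},\\
\limsup_{\eps\downarrow0}\eps^{-1}\big[J(t;u,h+\eta\id_{[t,t+\eps)})-J(t;u,h)\big]&\le0\quad\text{a.s.},
\end{align*}
for all $\cF_t$-measurable $v$ and $\eta$ that preserve admissibility.
\end{definition}

Our nonexistence proofs use only constant $v$ and $\eta$, and only almost every $t$. We also consider a feedback notion in the spirit of \cite{bmz14,hpw21}, but without preference ordering.

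\begin{definition}\label{def:closed}
Let $\mu_2=0$. For bounded Borel functions $\alpha,h:[0,T]\to\R^d$, let $\hat J(t;\alpha,h)$ be the cost \eqref{eq:J} of the feedback $u_s=\alpha_sX_s$ started from $X_t=1$. The pair $(\alpha,h)$ is a linear closed-loop equilibrium if the inequalities of Definition \ref{def:open}, with $(\hat J,\alpha)$ in place of $(J,u)$, hold for a.e.\ $t$ and all $v,\eta\in\R^d$.
\end{definition}

\subsection{The Static Game and Preference Ordering}\label{sec:static}

For $b\in\R^d$, consider the zero-sum game
\begin{equation}\label{eq:f}
f_b(a,k)=\tfrac12|a|^2-a'(b+k)-\tfrac12a'\Pi(k)a,\qquad a,k\in\R^d,
\end{equation}
in which $a$ minimizes and $k$ maximizes. Let
\[
N(k)=\max_{|x|=1}x'\Pi(k)x,\qquad \cK=\{k:N(k)\le1\}.
\]
The function $N$ is convex, homogeneous of degree two, and positive away from zero. Thus $\cK$ is compact and convex. Since $f_b$ is quadratic in $a$ and concave in $k$, the pair $(a,k)$ is a saddle point if and only if
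\begin{equation}\label{eq:saddle}
k\in\cK,\qquad (\Id-\Pi(k))a=b+k,\qquad \Phi(a)k=-a .
\end{equation}
Saddle points are interchangeable: if $(a,k)$ and $(\tilde a,\tilde k)$ are saddle points, so is $(a,\tilde k)$. Define
\[
\cB=\{b\in\R^d: f_b\text{ has a saddle point}\}.
\]
By \eqref{eq:saddle}, a saddle point with $a=0$ exists if and only if $b\in\cK$, and then $k=-b$. We call $\cK$ the \emph{no-trade region}.

If the adversary responds to $a$, the investor minimizes
\begin{equation}\label{eq:fee}
\sup_kf_b(a,k)=\frac12|a|^2-a'b+\frac12\sum_{j=1}^d\frac{a_j^2}{\Phi_j(a)},
\end{equation}
where $0/0=0$ and $x/0=\infty$ for $x>0$. The last term is the entry fee. It is unchanged when $a$ is rescaled, and it equals $\#\{j:a_j\ne0\}/(2\xi)$ when $\Phi_j(a)=\xi a_j^2$. The opposite order of moves has the value $-\psi(b)/2$, where
\begin{equation}\label{eq:psi}
\psi(b)=-2\sup_{k\in\cK}\inf_af_b(a,k).
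\end{equation}
This is a concave maximization problem, similar to the optimal perspective relaxation of $\ell_0$ regression in \cite{dcl15}. Both outer problems have solutions, by semicontinuity and coercivity. Hence $b\in\cB$ exactly when the order of moves does not change the value.

\begin{definition}\label{def:block}
A nonempty set $I\subset\{1,\dots,d\}$ is a block if there are numbers $\xi_i>0$, $i\in I$, such that for every $j\in I$,
\[
\Xi_ie_j=\xi_ie_j\quad(i\in I),\qquad \Xi_ie_j=0\quad(i\notin I).
\]
We call $\Phi$ a block penalty if every index belongs to a block.
\end{definition}

A block containing $j$ must equal $\{i:\Xi_ie_j\ne0\}$, so distinct blocks are disjoint. It follows that block penalties are exactly those of the form \eqref{eq:block}. When $d\ge2$, a generic penalty has no block at all, since no $e_j$ is an eigenvector of a generic $\Xi_1$.

\section{Necessary and Sufficient Conditions}\label{sec:main}

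Our main result is the following classification.

\begin{theorem}\label{thm:main}
Fix $r\ge0$, $\mu>0$ and $T_0>0$. The following statements are equivalent.
\begin{itemize}
\item[(1)] $\Phi$ is a block penalty.
\item[(2)] For $(\mu_1,\mu_2)=(0,\mu)$ and $T=T_0$, every $B\in\R^d$ admits an open-loop equilibrium.
\item[(3)] For $(\mu_1,\mu_2)=(\mu,0)$, every $B\in\R^d$ admits an open-loop equilibrium on some horizon $T>0$, which may depend on $B$.
\item[(4)] For $(\mu_1,\mu_2)=(\mu,0)$ and $T=T_0$, every $B\in\R^d$ admits a linear closed-loop equilibrium.
\end{itemize}
If they fail, there is a nonempty open set of vectors $B$ that admit no equilibrium of either kind, for any $T$, $\mu_1$ and $\mu_2$.
\end{theorem}

To connect the dynamic and static games, fix an admissible pair $(u,h)$. Martingale representation under $\q^h$ defines $z$ and $Z$ through
\begin{equation}\label{eq:adj}
\begin{aligned}
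m_t&=\E^h_t[X_T],& dm_t&=z_t'dW^h_t,\\
Y_t&=J(t;u,h)+\lambda_tm_t,\quad& dY_t&=-\tfrac12\big(|z_t|^2-u_t'\Pi(h_t)u_t\big)dt+Z_t'dW^h_t .
\end{aligned}
\end{equation}
Here $Y_T=0$, and admissibility gives $\E^h[(\int_0^T|z|^2ds)^2+\int_0^T|Z|^2ds]<\infty$. Set
\[
\Lambda^u=\gamma z-\gamma\lambda(B+h)-\Pi(h)u,\qquad
\Lambda^h=Z-\lambda z-\Phi(u)h,\qquad
\Sigma=\gamma^2\Id-\Pi(h).
\]

\begin{lemma}\label{lem:spike}
Every open-loop equilibrium satisfies
\begin{equation}\label{eq:foc}
\Lambda^u=0,\qquad\Lambda^h=0,\qquad\Sigma\succeq0,\qquad dt\otimes d\p\text{-a.e.}
\end{equation}
Conversely, an admissible pair with \eqref{eq:foc} and $\E^h\int_0^T|z_s|^4ds<\infty$ is an open-loop equilibrium.
\end{lemma}

This lemma is only a tool. The conditions are those of \cite[Section 3]{hpw}, and their necessity follows by Lebesgue differentiation, as in \cite{hjz17}. The next two theorems show that random controls cannot make up for a missing saddle point.

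\begin{theorem}\label{thm:reduce}
Suppose $\mu_1=0$. An admissible pair $(u,h)$ is an open-loop equilibrium if and only if $(u_t/\mu_2,\,h_t/\gamma_t)$ is a saddle point of $f_{B/\gamma_t}$, $dt\otimes d\p$-a.e. An open-loop equilibrium exists if and only if $e^{-r\tau}B\in\cB$ for all $\tau\in[0,T]$.
\end{theorem}

\begin{theorem}\label{thm:none}
If $B\notin\cB$, there is no open-loop equilibrium, for any $T$, $\mu_1$ and $\mu_2$.
\end{theorem}

It remains to describe $\cB$. For $b\ne0$, let $\hat b=b/\sqrt{N(b)}$ be the point at which the ray through $b$ leaves $\cK$.

\begin{theorem}\label{thm:static}
The set $\cB$ is closed and contains $\cK$. Moreover:
\begin{itemize}
\item[(1)] $\cB=\R^d$ if and only if $\Phi$ is a block penalty.
\item[(2)] If $\Phi$ has no block, then for Lebesgue-a.e.\ $b$, some neighborhood of $\hat b$ is disjoint from $\cB\setminus\cK$.
\item[(3)] If $\Phi_j(b)>0$ for all $j$, then $sb\in\cB$ for all sufficiently large $s$.
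\end{itemize}
\end{theorem}

For a penalty without blocks, a typical ray thus has saddle points near the origin and far from it, with a gap that begins just outside the no-trade region. Discounting carries a long-horizon investor into this gap.

\begin{corollary}\label{cor:horizon}
Suppose $\mu_1=0$, $r>0$, and $\Phi$ has no block. For a.e.\ $B\notin\cK$, there is a number $T^*$ with $0\le T^*<\frac1{2r}\log N(B)$ such that an open-loop equilibrium exists if and only if $T\le T^*$.
\end{corollary}

\section{Examples and Well-posedness Results}\label{sec:ex}

\subsection{Block penalties}

We say that a block penalty has \emph{equal weights} if $\xi_j$ takes a single value $\xi_I$ on each block $I$. The extreme cases are $\Phi_j(u)=\xi u_j^2$ and $\Phi_j(u)=\xi|u|^2$. For $d\geq 2$, the sum of these two penalties has no block, so solvability is not preserved by addition. In the formulas below, the right-hand sides are zero if $B_I=0$.

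\begin{proposition}\label{prop:JS}
Suppose $\mu_1=0$ and $\Phi$ is a block penalty with equal weights. On every horizon,
\begin{equation}\label{eq:JS}
u_{I,t}=\frac{\mu_2}{\gamma_t}B_I\,\id_{\{\xi_I|B_I|^2>\gamma_t^2\}},\qquad
B_I+h_{I,t}=\Big(1-\frac{\gamma_t^2}{\xi_I|B_I|^2}\Big)^+B_I
\end{equation}
is an open-loop equilibrium. It is the only one, up to null sets, if $r>0$ or if $\xi_I|B_I|^2\ne1$ for all $I$.
\end{proposition}

Each block is either dropped or held at its full ambiguity-neutral size. The worst-case Sharpe ratios have the form of the blockwise positive-part James--Stein rule \cite{js61,cai99}.

Now let $\mu_2=0$. For $u=\alpha X$ with bounded deterministic $\alpha$ and $h$, we have $m=gX$ and $Y=\frac12(S-g^2)X^2$, where $g_T=S_T=1$ and
\begin{equation}\label{eq:gS}
-\dot g=\big(r+\alpha'(B+h)\big)g,\qquad
-\dot S=\big(2r+2\alpha'(B+h)+|\alpha|^2\big)S-\alpha'\Pi(h)\alpha .
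\end{equation}

\begin{proposition}\label{prop:short}
Suppose $\mu_2=0$ and $\Phi$ is a block penalty. For every $B$, an open-loop equilibrium of this form exists for all sufficiently small $T$.
\end{proposition}

This includes the small Sharpe ratios left out in \cite[Section 4.2]{hpw}. For instance, let $d=1$, $\Phi(u)=\xi u^2$ and $0<\xi B^2<1$. The formula given there has $h_T=-1/(\xi B)$ and violates $\Sigma\succeq0$ near $T$, while $(u,h)=(0,-B)$ is an equilibrium on every horizon.

For closed-loop controls, the relevant system is globally well posed for every penalty.

\begin{proposition}\label{prop:closed}
Suppose $\mu_2=0$. Put $c=(g^2+\mu_1g)/S-1$ and $\theta=S\,\psi(B/\sqrt S)$. For every $T$, the system
\begin{equation}\label{eq:ode}
-\dot g=(r+c\theta)g,\qquad-\dot S=\big(2r+(2c+c^2)\theta\big)S,\qquad g_T=S_T=1,
\end{equation}
has a unique positive solution on $[0,T]$. A linear closed-loop equilibrium exists if and only if $B/\sqrt{S_t}\in\cB$ for a.e.\ $t$ with $c_t\ne0$. For a block penalty with equal weights, $\theta=\sum_I(|B_I|^2-S/\xi_I)^+$, and an equilibrium is
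\begin{equation}\label{eq:JS2}
\alpha_{I,t}=c_tB_I\,\id_{\{\xi_I|B_I|^2>S_t\}},\qquad
B_I+h_{I,t}=\Big(1-\frac{S_t}{\xi_I|B_I|^2}\Big)^+B_I .
\end{equation}
\end{proposition}

\subsection{Correlated assets}

Let $\pi$ be the vector of asset holdings, with exposure $u=D\pi$ for an invertible matrix $D$. The penalty of \cite[Section 4.2]{hpw} is
\begin{equation}\label{eq:asset}
\Phi_j(u)=\xi\pi_j^2=\xi\,(D^{-1}u)_j^2,\qquad\xi>0 .
\end{equation}

\begin{corollary}\label{cor:diag}
The blocks of \eqref{eq:asset} are the singletons $\{j\}$ such that the $j$th row and column of $D$ vanish off the diagonal. Hence the statements of Theorem \ref{thm:main} hold if and only if $D$ is diagonal.
\end{corollary}

For two symmetric assets, the gap can be computed exactly.

\begin{proposition}\label{prop:two}
Consider two assets with unit volatility, common Sharpe ratio $s>0$ and correlation $\rho\in(0,1)$. Let $D$ be the positive definite square root of their correlation matrix, so that $B=s(1,1)'/\sqrt{1+\rho}$. Under \eqref{eq:asset}, $B\notin\cB$ if and only if
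\[
1-\rho^2<\xi s^2<\frac{(1+\rho)^3}{1-\rho}\qquad\text{and}\qquad \xi s^2\ne\big(\rho+\sqrt{1-\rho^2}\big)^2 .
\]
\end{proposition}

The gap contains ordinary parameter values. The numerical study in \cite{hpw} has one asset with $s=0.375$ and $\xi_2=10$. With two such assets, the normalization there gives $\xi=2\xi_2$ and $\xi s^2=2.8125$. The market of Proposition \ref{prop:two} then has no equilibrium for any $\rho\in[0.3,1)$, whatever the horizon and the risk aversion.

\section{Discussion: Ambiguity Aversion and the Horizon}\label{sec:disc}

Replacing $\theta$ by $|B|^2$ in \eqref{eq:ode} gives the ambiguity-neutral closed-loop equilibrium of \cite{bmz14}. Write it as $\alpha_t=c^0(T-t)B$, where $c^0$ is a function of the time to maturity.

\begin{corollary}\label{cor:clock}
Suppose $\mu_2=0$, $r=0$, $B\ne0$, and $\Phi$ is a block penalty with equal weights. The multiplier in \eqref{eq:JS2} satisfies
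\[
c_t=c^0\Big(\frac1{|B|^2}\int_t^T\theta_s\,ds\Big)>c^0(T-t)>0,\qquad t<T .
\]
\end{corollary}

In \cite{m04}, ambiguity aversion adds to risk aversion, and in the state-dependent example of \cite{hpw} its effect is found numerically to be stronger still. In Corollary \ref{cor:clock}, the investor instead drops the weak blocks. On the others, she acts as an ambiguity-neutral investor with the same risk aversion and a shorter horizon, and so she takes larger positions per unit of wealth.

\section{Conclusions}\label{sec:con}

Among purely control-dependent quadratic penalties, solvability for all Sharpe ratios singles out the block penalties. These are also the penalties for which the order of moves in the static game never matters. Two questions are not settled here. The first is to determine the horizons on which a block penalty admits an open-loop equilibrium under state-dependent risk aversion, since Proposition \ref{prop:short} is local. The second is to classify penalties that also contain the wealth-dependent and constant terms allowed in \cite{hpw}.

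\appendix
\section{Proofs}\label{sec:app}

The letter $C$ denotes a deterministic constant that may change from line to line. It never depends on the small parameters $\eps$ and $\delta$.

\begin{proof}[Proof of Lemma \ref{lem:spike}]
Write $\E_t=\E^h_t$. Integrals without limits are over $[t,t+\eps]$. Put
\[
w=1+X^2+|u|^2+|z|^2+|Z|,\qquad \omega=\omega(t,\eps)=\Big(\E_t\Big[\Big(\int w\,ds\Big)^2\Big]\Big)^{1/2}\ge\eps .
\]
Note that $\E^h[(\int_0^Tw\,ds)^2]<\infty$. Let $M=\sup_{t\le s\le t+\eps}(|m_s-m_t|+|\lambda_s-\lambda_t|)$. The Burkholder--Davis--Gundy (BDG) inequality gives $(\E_t[M^4])^{1/4}\le C\omega^{1/2}$.

\emph{Perturbation of $u$.} Terminal wealth changes by $G=v'\int\gamma\,dW^h+v'\int\gamma(B+h)ds$. The second term is bounded by $C|v|\eps$. Hence
\begin{align*}
\Cov_t(X_T,G)&=\E_t[(m_{t+\eps}-m_t)G]=\E_t\int\gamma v'z\,ds+O(|v|\eps\omega^{1/2}),\\
\Var_t(G)&=|v|^2\int\gamma^2ds+O(|v|^2\eps^{3/2}),\\
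\lambda_t\E_t[G]&=\E_t\int\gamma_s\lambda_sv'(B+h_s)ds+O(|v|\eps\omega^{1/2}).
\end{align*}
We add the exact change in the penalty and use $\omega\ge\eps$. The change in $J$ is
\begin{equation}\label{eq:du}
\E_t\int\big(v'\Lambda^u+\tfrac12v'\Sigma v\big)ds+O\big((1+|v|^2)\sqrt\eps\,\omega\big).
\end{equation}

\emph{Perturbation of $h$.} The new conditional expectation is $\tilde\E_t[\,\cdot\,]=\E_t[L\,\cdot\,]$, where
\[
L=\exp\big(\eta'(W^h_{t+\eps}-W^h_t)-\tfrac12|\eta|^2\eps\big),\qquad \E_t|L-1|^2\le C\eps .
\]
Conditional laws given $\cF_{t+\eps}$ do not change. By the law of total variance, the new cost is
\[
\tilde\E_t[Y_{t+\eps}]+\tfrac12\widetilde{\Var}_t(m_{t+\eps})-\lambda_t\tilde\E_t[m_{t+\eps}]-\tfrac12\tilde\E_t\int(h+\eta)'\Phi(u)(h+\eta)ds .
\]
Apply It\^o's formula to $Y$, $m$ and $(m-m_t)^2$ under the new measure, where $W^h$ has drift $\eta$. The stochastic integrals are martingales, since the square roots of their quadratic variations lie in $L^2(\q^h)$. The change in $J$ equals
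\[
\tilde\E_t\int\big(\eta'\Lambda^h-\tfrac12\eta'\Phi(u)\eta\big)ds
+\tilde\E_t\int(m_s-m_t+\lambda_s-\lambda_t)\eta'z_s\,ds-\frac12\Big(\tilde\E_t\int\eta'z\,ds\Big)^2 .
\]
The first integrand is bounded by $Cw$, so replacing $\tilde\E_t$ by $\E_t$ there costs at most $C\sqrt\eps\,\omega$. Next, $\int|z|ds\le(\eps\int w\,ds)^{1/2}$. By H\"older's inequality with exponents $(2,4,4)$, the second term is bounded by $C\sqrt\eps\,\omega$. The third is bounded by $C\eps\omega$. Thus the change in $J$ is
\begin{equation}\label{eq:dh}
\E_t\int\big(\eta'\Lambda^h-\tfrac12\eta'\Phi(u)\eta\big)ds+O(\sqrt\eps\,\omega).
\end{equation}

\emph{Necessity.} By Fubini's theorem and dominated convergence,
\[
\frac1\eps\,\E^h\int_0^{T-\eps}\omega(t,\eps)^2dt\le\E^h\Big[\sup_t\int_t^{t+\eps}w\,ds\cdot\int_0^Tw\,ds\Big]\longrightarrow0 .
\]
For constant $v$ and $\eta$, the remainders divided by $\eps$ therefore tend to zero in $L^2(dt\otimes d\q^h)$. For any integrable progressively measurable $\phi$, we have $\eps^{-1}\E_t\int\phi\,ds\to\phi_t$ in $L^1(dt\otimes d\q^h)$, because translation is continuous in $L^1$ and $\E_t$ is a contraction that fixes $\phi_t$. Pass to a sequence $\eps\downarrow0$ along which these limits hold a.e. Definition \ref{def:open} then gives
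\[
v'\Lambda^u+\tfrac12v'\Sigma v\ge0,\qquad\eta'\Lambda^h-\tfrac12\eta'\Phi(u)\eta\le0\qquad\text{a.e.},
\]
for all rational $v,\eta$, and hence for all $v,\eta$. This implies \eqref{eq:foc}.

\emph{Sufficiency.} The additional assumption gives $\E^h\int_0^Tw^2ds<\infty$. For every $t$, we have $\omega^2\le\eps\,\E_t\int w^2ds=o(\eps)$ a.s. The remainders in \eqref{eq:du} and \eqref{eq:dh} are thus $o(\eps)$, and the main terms have the required signs.
\end{proof}

The next lemma concerns a perturbation of \eqref{eq:saddle}, with $\lambda\in\R$ and $\nu,\chi\in\R^d$:
\begin{equation}\label{eq:pert}
k\in\cK,\qquad(\Id-\Pi(k))a=\lambda(b+k)-\nu,\qquad\Phi(a)k=\chi-\lambda a .
\end{equation}
For a solution of \eqref{eq:pert}, put
\begin{equation}\label{eq:pq}
p=a'(b+k),\qquad q=|a+\nu|^2-a'\Pi(k)a .
\end{equation}

\begin{lemma}\label{lem:pert}
Solutions of \eqref{eq:pert} satisfy the following estimates, uniformly for $b$ in bounded sets.
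\begin{itemize}
\item[(1)] $|a|^2=(\lambda b-\nu)'a+k'\chi$, and hence $|a|^2\le C(\lambda^2+|\nu|^2+|\chi|)$.
\item[(2)] If $\lambda=1$, then
\[
|p-\psi(b)|\le C\big(|\nu|+\min\{|\chi|,|\chi|^{1/2}\}\big),\qquad |q-\psi(b)|\le C\big(|\nu|+|\nu|^2+|\chi|\big).
\]
\item[(3)] If $B\notin\cB$, then $\lambda^2\le C(|\nu|^2+|\chi|)$ for all $b$ in a neighborhood of $B$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) Multiply the two equations by $a'$ and $k'$, respectively, and add them. Then use Young's inequality and the boundedness of $\cK$.

(2) The function $\inf_af_b(a,k)$ is jointly concave in $(b,k)$, so $\psi$ is convex. The choices $a=0$ and $k=0$ give $0\le\psi(b)\le|b|^2$. Consequently, $|\psi(b-\nu)-\psi(b)|\le C(|\nu|+|\nu|^2)$.

For $\lambda=1$, \eqref{eq:pert} says that $(a,k)$ is a saddle point of $f_{b-\nu}(a,k)+k'\chi$. Direct substitution shows that the value is $-\frac12(p-a'\nu)+k'\chi$. The value also equals the sup-inf over $k\in\cK$, which is within $C|\chi|$ of $-\frac12\psi(b-\nu)$. Together with (1), this gives
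\[
|p-\psi(b)|\le C(|\nu|+|\nu|^2+|\chi|).
\]
The bound on $q$ follows from $q=p+a'\nu+|\nu|^2$. The bound on $p$ follows if $|\nu|+|\chi|\le1$. Otherwise $|\nu|+\min\{|\chi|,|\chi|^{1/2}\}\ge1$, and we use instead
\[
|p-\psi(b)|\le C(1+|a|)\le C(1+|\nu|+|\chi|^{1/2}).
\]

(3) If the claim fails, there are solutions with $b_n\to B$, $\lambda_n\ne0$ and $(|\nu_n|^2+|\chi_n|)/\lambda_n^2\to0$. By (1), the pairs $(a_n/\lambda_n,k_n)$ are bounded. Divide the two equations by $\lambda_n$ and $\lambda_n^2$, respectively. Any limit point solves \eqref{eq:saddle} with $b=B$, which is a contradiction.
\end{proof}

Taking $\lambda=1$ and $\nu=\chi=0$, we see that every saddle point of $f_b$ satisfies
\begin{equation}\label{eq:value}
|a|^2=a'b,\qquad a'(b+k)=|a|^2-a'\Pi(k)a=\psi(b).
\end{equation}
In particular, $|a|\le|b|$. The saddle point correspondence is therefore locally bounded and has a closed graph. Thus $\cB$ is closed, and the lexicographically smallest saddle point is a Borel selection on $\cB$.

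\begin{proof}[Proof of Theorem \ref{thm:reduce}]
\emph{Step 1.} This step is valid for all $\mu_1,\mu_2$. For an admissible pair, set
\[
a=u,\qquad b=B/\gamma,\qquad k=h/\gamma,\qquad\nu=z/\gamma-u,\qquad\chi=Z/\gamma-\lambda\nu .
\]
Then \eqref{eq:foc} is exactly \eqref{eq:pert}. With $n=m-\gamma X$ and $p,q$ as in \eqref{eq:pq},
\begin{equation}\label{eq:nY}
dn=-\gamma^2p\,dt+\gamma\nu'dW^h,\qquad dY=-\tfrac12\gamma^2q\,dt+Z'dW^h,\qquad n_T=Y_T=0 .
\end{equation}
Let $\cT=[t_0,t_1]$ have length $\delta\le1$. Write $\|\phi\|_i$ for the $L^i(\q^h)$ norm of $(\int_\cT|\phi|^2ds)^{1/2}$. The norms $\|\nu\|_4$ and $\|Z\|_2$ are finite.

Suppose $n_{t_1}$ and $Y_{t_1}$ are deterministic. Then
\[
\int_\cT\gamma\nu'dW^h=\int_\cT\gamma^2p\,ds-\E^h_{t_0}\int_\cT\gamma^2p\,ds,
\]
and the analogous identity holds for $Z$. The right-hand side is unchanged if a bounded deterministic function $\phi$ is subtracted from $p$. By the BDG inequality,
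\begin{equation}\label{eq:bdg}
\|\nu\|_i\le C\Big\|\int_\cT|p-\phi|ds\Big\|_{L^i}\quad(i=2,4),\qquad
\|Z\|_2\le C\Big\|\int_\cT|q-\phi|ds\Big\|_{L^2}.
\end{equation}

\emph{Step 2.} Let $\mu_1=0$. Dividing $u$ and $X$ by $\mu_2$, we may assume $\lambda=1$. Let $(u,h)$ be an equilibrium, and take $\phi_s=\psi(b_s)$ in \eqref{eq:bdg}. Lemma \ref{lem:pert}(2) and H\"older's inequality give
\begin{align*}
\|\nu\|_2&\le C\sqrt\delta\,(\|\nu\|_2+\|\chi\|_2),\\
\|\nu\|_4&\le C\sqrt\delta\,\|\nu\|_4+C\delta^{3/4}\|\chi\|_2^{1/2},\\
\|Z\|_2&\le C\sqrt\delta\,(\|\nu\|_2+\|\chi\|_2)+C\|\nu\|_4^2 .
\end{align*}
The second line uses $(\int_\cT|\chi|^{1/2}ds)^4\le\delta^3\int_\cT|\chi|^2ds$. For small $\delta$, it implies $\|\nu\|_4^2\le C\delta^{3/2}\|\chi\|_2$. Since $|\chi|\le|Z|+|\nu|$, we obtain
\[
\|\nu\|_2+\|\chi\|_2\le C\sqrt\delta\,(\|\nu\|_2+\|\chi\|_2).
\]
Hence $\nu=\chi=0$ on $\cT$ whenever $\delta$ is below a threshold independent of $t_1$. Then $p=q=\psi(b)$ on $\cT$, so $n_{t_0}$ and $Y_{t_0}$ are deterministic. Starting from $t_1=T$, finitely many steps give $\nu=\chi=0$ on $[0,T]$. Thus \eqref{eq:pert} reduces to \eqref{eq:saddle}.

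\emph{Step 3.} Conversely, suppose $(u,k)$ is a saddle point of $f_b$ a.e. Then $u$ and $h$ are bounded. By \eqref{eq:value}, $p=\psi(b)$ is deterministic, so $\nu=0$ by \eqref{eq:nY}. Then $q=\psi(b)$, so $Z=0$. Thus \eqref{eq:foc} holds and $z=\gamma u$ is bounded, and Lemma \ref{lem:spike} applies. The existence criterion follows from the Borel selection and the closedness of $\cB$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:none}]
Suppose $(u,h)$ is an equilibrium. Apply Step 1 of the preceding proof on $\cT=[T-\delta,T]$. For small $\delta$, Lemma \ref{lem:pert}(3) holds along $b_t$, $t\in\cT$. Since $|\chi|\le|Z|+|\lambda||\nu|$, Young's inequality and Lemma \ref{lem:pert}(1) give
\begin{equation}\label{eq:dom}
\lambda^2+|u|^2\le C(|\nu|^2+|Z|)\quad\text{a.e.\ on }\cT .
\end{equation}
Let $R$ be the $L^2(\q^h)$ norm of $\int_\cT(\lambda^2+|u|^2)ds$, which is finite. We have $|p|\le C|u|$ and $|q|\le C(|u|^2+|\nu|^2)$. Therefore \eqref{eq:bdg} with $\phi=0$ yields $\|\nu\|_4^2\le C\delta R$ and $\|Z\|_2\le CR$. By \eqref{eq:dom},
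\[
R\le C\big(\|\nu\|_4^2+\sqrt\delta\,\|Z\|_2\big)\le C\sqrt\delta\,R .
\]
For small $\delta$, this forces $R=0$, and so $\lambda_T=0$ a.s. However, $\gamma X$ is a martingale under the equivalent measure $\q^{-B}$. Under that measure, $\lambda_T$ has mean $\mu_1e^{rT}x_0+\mu_2>0$, which is a contradiction.
\end{proof}

Call $b\ne0$ \emph{passable} if $\hat b$ lies in the closure of $\cB\setminus\cK$. The next lemma is the key step of the classification.

\begin{lemma}\label{lem:geo}
For a.e.\ passable $b$, the function $N$ is differentiable at $b$, and $\{j:\partial_jN(b)\ne0\}$ is a block.
\end{lemma}

\begin{proof}
Being convex, $N$ is differentiable a.e. Let $b$ be a point of differentiability, and let $x$ be any unit eigenvector of $\Pi(b)$ with eigenvalue $N(b)$. The function $N(\cdot)-x'\Pi(\cdot)x$ is nonnegative and vanishes at $b$. Hence
\begin{equation}\label{eq:grad}
\nabla N(b)=2\Phi(x)b .
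\end{equation}

\emph{Step 1.} Suppose that $b$ is also passable. Take $b_n\in\cB\setminus\cK$ with $b_n\to\hat b$, and let $(a_n,k_n)$ be saddle points of $f_{b_n}$. Since $b_n\notin\cK$, we have $a_n\ne0$. Moreover, $|a_n|=|\Phi(a_n)k_n|\le C|a_n|^2$, so $|a_n|\ge1/C$. A subsequence converges to a saddle point $(a,k)$ of $f_{\hat b}$ with $a\ne0$.

The pair $(0,-\hat b)$ is also a saddle point. By interchangeability, so is $(0,k)$, and hence $k=-\hat b$. Now \eqref{eq:saddle} reads $\Pi(\hat b)a=a$ and $\Phi(a)\hat b=a$. By \eqref{eq:grad} with $x=a/|a|$, the vector $\nabla N(b)$ is a multiple of $a$. Therefore
\begin{equation}\label{eq:eig}
\big(\Pi(b)-N(b)\Id\big)\nabla N(b)=0 .
\end{equation}

\emph{Step 2.} We claim that for a.e.\ passable $b$, \eqref{eq:eig} holds term by term:
\begin{equation}\label{eq:term}
\partial_jN(b)\,\big(\Pi(b)-N(b)\Id\big)e_j=0,\qquad j=1,\dots,d .
\end{equation}
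We use Rellich's theorem \cite[Sections II.6.1--II.6.2]{kato}: if $A_0$ and $A_1$ are real symmetric matrices, then $A_0+sA_1$ has an orthonormal eigenbasis $x_1(s),\dots,x_d(s)$, with eigenvalues $\sigma_1(s),\dots,\sigma_d(s)$, all real analytic in $s\in\R$.

Fix $j$ and the coordinates $b_i$, $i\ne j$. Let $b(y)$ be the vector with these coordinates and with $j$th coordinate $y$. Apply the theorem to $A_0=\sum_{i\ne j}b_i^2\Xi_i$ and $A_1=\Xi_j$, and define
\[
F_\ell(y)=\big(A_0+y^2\Xi_j-\sigma_\ell(y^2)\Id\big)\,\Phi\big(x_\ell(y^2)\big)\,b(y),\qquad \ell=1,\dots,d .
\]
Each $F_\ell$ is real analytic on $\R$. Discard the countably many zeros of those $F_\ell$ that do not vanish identically.

Let $b=b(y)$ be a remaining passable point of differentiability, and choose $\ell$ with $\sigma_\ell(y^2)=N(b)$. By \eqref{eq:grad} and \eqref{eq:eig}, $F_\ell(y)=0$. Hence $F_\ell\equiv0$, and
\[
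0=F_\ell(y)-F_\ell(-y)=2y\,\Phi_j\big(x_\ell(y^2)\big)\big(\Pi(b)-N(b)\Id\big)e_j .
\]
By \eqref{eq:grad}, this is the $j$th identity in \eqref{eq:term}. The passable points of differentiability where that identity fails thus form a Borel set meeting each line parallel to $e_j$ in a countable set. Fubini's theorem proves the claim.

\emph{Step 3.} Discard the null set on which some $b_i$ vanishes. Discard also the zero sets of those entries of $\Pi(b)$ that are nonzero polynomials in $b$. For a remaining passable $b$, let $I=\{j:\partial_jN(b)\ne0\}$. This set is nonempty, because $b'\nabla N(b)=2N(b)>0$.

Let $j\in I$. By \eqref{eq:term}, $\Pi(b)e_j=N(b)e_j$. The off-diagonal entries in the $j$th column of $\Pi$ vanish at $b$, so they are zero polynomials. This means that $\Xi_ie_j=\Phi_i(e_j)e_j$ for every $i$. Moreover, \eqref{eq:grad} with $x=e_j$ gives
\[
\Phi_i(e_j)=\frac{\partial_iN(b)}{2b_i}=:\xi_i .
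\]
The number $\xi_i$ is nonnegative and does not depend on $j\in I$. It is nonzero exactly when $i\in I$. Thus $I$ is a block.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:static}]
We have already shown that $\cB$ is closed and contains $\cK$. Part (2) is immediate from Lemma \ref{lem:geo}.

For (1), suppose first that $j$ belongs to no block. At points of differentiability,
\[
b_j\partial_jN(b)=2N(b)-\sum_{i\ne j}b_i\partial_iN(b).
\]
This is positive near $e_j$, since $N(e_j)>0$ and $\nabla N$ is locally bounded. By Lemma \ref{lem:geo}, a.e.\ $b$ near $e_j$ is not passable. For such $b$, the points just outside $\cK$ near $\hat b$ do not belong to $\cB$.

Conversely, let $\Phi$ be a block penalty, and put $N_I(k)=\sum_{j\in I}\xi_jk_j^2$. The game is the sum over the blocks of the separate games
\[
\tfrac12\big(1-N_I(k)\big)|a_I|^2-a_I'(b_I+k_I).
\]
If $N_I(b)\le1$, then $(0,-b_I)$ is a saddle point. If $N_I(b)>1$, the function $|b_I+k_I|^2/(1-N_I(k))$ tends to infinity at the boundary of the ellipsoid $\{N_I<1\}$. It therefore has an interior minimizer $k_I$. Put $a_I=(b_I+k_I)/(1-N_I(k))$, which is nonzero. The first-order condition for $k_I$ reads $a_j+\xi_j|a_I|^2k_j=0$ for $j\in I$. So \eqref{eq:saddle} holds.

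For (3), put $a=s\tilde a$, $k=\tilde k/s$ and $\eps=s^{-2}$. The equations in \eqref{eq:saddle} for $sb$ become
\[
(\Id-\eps\Pi(\tilde k))\tilde a=b+\eps\tilde k,\qquad\Phi(\tilde a)\tilde k=-\tilde a .
\]
At $\eps=0$, they have the solution $(b,-\Phi(b)^{-1}b)$. The Jacobian there is block triangular, with invertible diagonal blocks $\Id$ and $\Phi(b)$. The implicit function theorem gives bounded solutions for small $\eps$, and then $k=\tilde k/s\in\cK$ for large $s$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:horizon}]
Let $\tau_0=\frac1{2r}\log N(B)>0$, so that $e^{-r\tau_0}B=\hat B$. By Theorem \ref{thm:static}(2), for a.e.\ $B\notin\cK$ we have $e^{-r\tau}B\notin\cB$ for all $\tau$ slightly below $\tau_0$. Take $T^*=\inf\{\tau\ge0:e^{-r\tau}B\notin\cB\}$. The claim follows from Theorem \ref{thm:reduce} and the closedness of $\cB$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:JS}]
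Substitution in \eqref{eq:saddle} shows that a saddle point on block $I$ is
\begin{equation}\label{eq:explicit}
(a_I,k_I)=\begin{cases}(0,\,-b_I),&\xi_I|b_I|^2\le1,\\ \big(b_I,\,-b_I/(\xi_I|b_I|^2)\big),&\xi_I|b_I|^2>1 .\end{cases}
\end{equation}
If $\xi_I|b_I|^2\ne1$, then $N_I(k)<1$, so the payoff is strictly convex in $a_I$. By interchangeability, $a_I$ is unique. Then \eqref{eq:saddle} determines $k_I$, through the first equation if $a_I=0$ and through the second otherwise. Now apply Theorem \ref{thm:reduce}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:short}]
For $u=\alpha X$, we have $z=g\alpha X$ and $Z=(S-g^2)\alpha X^2$. Condition \eqref{eq:foc} holds if $N(h)\le1$ and
\begin{equation}\label{eq:alg}
\gamma g\alpha-\gamma\mu_1(B+h)-\Pi(h)\alpha=0,\qquad(S-g^2-\mu_1g)\alpha-\Phi(\alpha)h=0 .
\end{equation}
For given $(\gamma,g,S)$, these conditions separate over the blocks. If $N_I(B)\le1$, they are satisfied by $(\alpha_I,h_I)=(0,-B_I)$.

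Let $N_I(B)>1$. The proof of Theorem \ref{thm:static} gives a saddle point $(a_I,k_I)$ for $b=B$, with $a_I\ne0$ and $N_I(k)<1$. At $(\gamma,g,S)=(1,1,1)$, the pair $(\mu_1a_I,k_I)$ solves \eqref{eq:alg}. There, the left-hand sides form the gradient of
\[
\tfrac12(1-N_I(h))|\alpha_I|^2-\mu_1\alpha_I'(B_I+h_I).
\]
The Hessian has a positive definite $\alpha_I$-block and a negative definite $h_I$-block, so it is invertible. The implicit function theorem expresses $(\alpha_I,h_I)$ as a smooth function of $(\gamma,g,S)$ near $(1,1,1)$, with $N_I(h)<1$.

Insert these functions in \eqref{eq:gS}. The resulting ODE in $T-t$ has a smooth right-hand side, so it has a local solution. For small $T$, we obtain bounded $\alpha$ and $h$. Then $X$ has moments of all orders under each $\q^{\tilde h}$, and Lemma \ref{lem:spike} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:closed}]
Since $\psi$ is finite and convex, the right-hand side of \eqref{eq:ode} is locally Lipschitz on $\{g,S>0\}$. Also, $0\le\theta\le|B|^2$. Along a solution, $-\frac d{dt}\log(S/g^2)=c^2\theta\ge0$. Hence $S\ge g^2$ and $-1<c\le\mu_1/g$. The lower bound on $c$ gives $g\ge e^{-|B|^2T}$, and so $c$ is bounded. Thus $\log g$ and $\log S$ stay bounded, and the solution extends to $[0,T]$.

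For any bounded $(\alpha,h)$, let $(g,S)$ solve \eqref{eq:gS}, and put $E=S-g^2-\mu_1g$. Then $\hat J=\frac12(S-g^2)-\mu_1g$ satisfies $-\frac d{dt}\hat J=rE+H_t(\alpha_t,h_t)$, where
\[
H_t(\alpha,h)=\tfrac12S_t|\alpha|^2+E_t\,\alpha'(B+h)-\tfrac12\alpha'\Pi(h)\alpha .
\]
A spike on $[t,t+\eps)$ leaves $(g,S)$ unchanged at $t+\eps$, and changes it by $O(\eps)$ on that interval. At a Lebesgue point $t$ of $(\alpha,h)$, the difference quotients therefore converge to the corresponding increments of $H_t$. So $(\alpha,h)$ is an equilibrium if and only if $(\alpha_t,h_t)$ is a saddle point of $H_t$ for a.e.\ $t$.

When $S>0$, we have $E=-cS$ and
\[
H_t\big(c\sqrt S\,a,\ \sqrt S\,k\big)=E^2f_{B/\sqrt S}(a,k).
\]
If $c\ne0$, this identifies the saddle points of the two games. If $c=0$, the saddle points of $H_t$ are the pairs $(0,h)$ with $h\in\sqrt S\,\cK$. In either case, using \eqref{eq:value}, every saddle point satisfies
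\[
\alpha'(B+h)=c\theta,\qquad S|\alpha|^2-\alpha'\Pi(h)\alpha=c^2\theta S .
\]
For an equilibrium, $(g,S)$ therefore solves \eqref{eq:ode} backward from $T$ as long as $S>0$, and hence on all of $[0,T]$. This proves that the criterion is necessary.

Conversely, suppose the criterion holds along the solution of \eqref{eq:ode}. Choose a bounded Borel selection of saddle points of $H_t$. By the last display, this solution also solves the linear system \eqref{eq:gS}, so the selection is an equilibrium. For equal weights, \eqref{eq:explicit} and \eqref{eq:value} give \eqref{eq:JS2} and $\psi(b)=\sum_I(|b_I|^2-1/\xi_I)^+$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\Phi$ is a block penalty, then $\cB=\R^d$ by Theorem \ref{thm:static}. Statements (2), (3) and (4) follow from Theorem \ref{thm:reduce}, Proposition \ref{prop:short} and Proposition \ref{prop:closed}, respectively.

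Otherwise, the complement of $\cB$ is nonempty and open. Let $B$ belong to it. Theorem \ref{thm:none} excludes open-loop equilibria. Since $S_T=1$ and $c_T=\mu_1>0$ in Proposition \ref{prop:closed}, the criterion there fails near $T$. This excludes linear closed-loop equilibria.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:diag}]
We have $\Xi_i=\xi w_iw_i'$, where $w_i'$ is the $i$th row of $D^{-1}$. These matrices have rank one, so every block is a singleton. The set $\{j\}$ is a block if and only if $w_j$ is parallel to $e_j$ and $w_i'e_j=0$ for $i\ne j$. This says that the $j$th row and column of $D^{-1}$, or equivalently of $D$, vanish off the diagonal.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
Let $e_\pm=(1,\pm1)'$ and $\beta=s/\sqrt{1+\rho}$. Then $De_\pm=\sqrt{1\pm\rho}\,e_\pm$, $B=\beta e_+$ and $\Pi(\kappa e_+)=\xi\kappa^2D^{-2}$. Thus $\kappa e_+\in\cK$ if and only if $\xi\kappa^2\le1-\rho$. In particular, $B\in\cK$ if and only if $\xi s^2\le1-\rho^2$. Assume from now on that $B\notin\cK$.

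If saddle points exist, their $k$-components are the maximizers of the concave function $\inf_af_B(a,\cdot)$. This function is invariant under exchanging the assets, so we may take $k=-\kappa e_+$. Since $a=\kappa\Phi(a)e_+$ and $a'B=|a|^2>0$, we have $\kappa>0$. Write $a=D(xe_++ye_-)$. Then \eqref{eq:saddle} is equivalent to $\xi\kappa^2\le1-\rho$ and
\begin{align*}
\kappa\xi(x^2+y^2)&=\sqrt{1+\rho}\,x,& 2\kappa\xi xy&=\sqrt{1-\rho}\,y,\\
(1+\rho-\xi\kappa^2)x&=\sqrt{1+\rho}\,(\beta-\kappa),&(1-\rho-\xi\kappa^2)y&=0 .
\end{align*}

If $y=0$, then $x\neq0$, and the solution is $x=\beta/\sqrt{1+\rho}$ and $\kappa=(1+\rho)/(\xi\beta)$. The constraint on $\kappa$ becomes $\xi s^2\ge(1+\rho)^3/(1-\rho)$.

If $y\ne0$, the two equations on the right give $\xi\kappa^2=1-\rho$ and $x=1/(2\sqrt\xi)$. The first equation on the left gives $4\xi y^2=2\sqrt{(1+\rho)/(1-\rho)}-1$, which is positive. The remaining equation holds if and only if $\sqrt\xi\,s=\rho+\sqrt{1-\rho^2}$.
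\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:clock}]
For $y\in[0,1]$, define
\[
g(y)=e^y,\qquad S(y)=e^y(e^y+\mu_1y),\qquad c(y)=\frac{\mu_1(1-y)}{e^y+\mu_1y}.
\]
Then $c=(g^2+\mu_1g)/S-1$ and $\frac d{dy}\log S=2+c$. When $r=0$, the solution of \eqref{eq:ode} is therefore $(g(y_t),S(y_t))$, where $-\dot y=\theta\,c(y)$ and $y_T=0$.

Let $y^0$ solve $\frac d{d\tau}y^0=|B|^2c(y^0)$ with $y^0(0)=0$. It is strictly increasing and stays in $[0,1)$. Hence $c^0=c\circ y^0$ is positive and strictly decreasing. By uniqueness, $y_t=y^0(|B|^{-2}\int_t^T\theta_sds)$. Finally, $\theta<|B|^2$ by the formula in Proposition \ref{prop:closed}.
\end{proof}

\end{document}
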